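\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage{enumitem}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Limit-set Obstruction to Continuous Immersions in Discrete Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Limit sets can prevent a nonlinear system from having a faithful linear model. Ristich, Sontag, and Ozay studied homeomorphisms of path-connected metric spaces with countably many limit sets and with every trajectory forward or backward precompact. They proved that, under a continuous immersion into a system with closed basins in both time directions, the image of one limit set contains all the others, with equality under an additional hypothesis. We give a short, self-contained proof that yields equality without that hypothesis. The same argument proves their theorem for noninvertible maps.
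\end{abstract}

\end{frontmatter}

\section{Introduction}

A nonlinear system acts linearly on functions of its state \citep{koopman1931}. If finitely many continuous functions span an invariant space and separate the states, the system has a continuous one-to-one immersion into a finite dimensional linear system. \cite{liu2023,liu2025} showed that this is impossible in continuous time when the state space is path connected, all trajectories are precompact, and there are at least two but only countably many $\omega$-limit sets. The only property of linear systems they need is that their basins of attraction are closed. \cite{ristich2026} proved two discrete-time theorems of this kind. The main one concerns the $\omega$- and $\alpha$-limit sets of invertible maps, and the second concerns the $\omega$-limit sets of arbitrary continuous maps. \cite{boger2026} give a short argument for linear targets when every trajectory converges to one of finitely many fixed points.

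This paper gives one short proof of both theorems of \cite{ristich2026}. It rests on the following observation: when basins are closed, the set $\omega(z)\cup\alpha(z)$ has no proper nonempty closed invariant subset. It follows that the immersion $F$ maps every limit set of a point $x$ \emph{onto} $\omega(F(x))\cup\alpha(F(x))$. This identity replaces the subsequence argument, the auxiliary families of limit sets, and the case analysis of the original proof. It also shows that the fourth hypothesis of the main theorem can be dropped.

Three ingredients come from earlier work. The plan of partitioning a space into countably many closed basins and applying the theorem of \cite{sierpinski1918} is due to \cite{liu2023,liu2025}. Our minimality lemma extends the argument by which \cite{ristich2026}, following \cite{liu2025}, identify the $\omega$- and $\alpha$-limit sets of a point of the target. Finally, we prove the required case of Sierpi\'nski's theorem by specializing the classical nested-continua argument \citep[Theorem~6.1.27]{engelking1989} to intervals. No result from these works is assumed.

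\emph{Notations:} We write $\cl$ for closure, $\mb{Z}$ for the integers, and $\mb{Z}^+$ for $\{0,1,2,\dots\}$. Finite sets count as countable. A \emph{fiber} of a function is the preimage of one of its values.

\section{Preliminaries}

\subsection{Discrete-time Dynamical Systems}

Let $f$ and $g$ be continuous self-maps of nonempty metric spaces $\mc{X}$ and $\mc{Z}$. They define the systems
\begin{equation}
    x_{k+1}=f(x_k), \qquad z_{k+1}=g(z_k).
\end{equation}
We treat two settings together. In the \emph{one-sided} setting, the time set is $\mb{T}=\mb{Z}^+$. In the \emph{two-sided} setting, $f$ and $g$ are homeomorphisms and $\mb{T}=\mb{Z}$. The \emph{orbit} of $x$ is $O(x)=\{f^k(x)\mid k\in\mb{T}\}$, and a set is \emph{invariant} if it contains the orbit of each of its points. Notions defined for $f$ are also used for $g$.

\subsection{Definitions}

\begin{defn}[Limit sets]
For $x\in\mc{X}$, let
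\begin{equation} \label{eq:omega}
    \omega(x)=\bigcap_{n\ge 0}\cl\{f^k(x)\mid k\ge n\},
\end{equation}
the set of limits of sequences $f^{k_j}(x)$ with $k_j\to\infty$. In the two-sided setting, $\alpha(x)$ is defined in the same way from $f^{-1}$. In the one-sided setting we put $\alpha(x)=\emptyset$. In both, we write
\begin{equation}
    \Lambda(x)=\omega(x)\cup\alpha(x).
\end{equation}
A \emph{limit set of $x$} is a nonempty member of $\{\omega(x),\alpha(x)\}$. The families of nonempty $\omega$- and $\alpha$-limit sets of $f$ are denoted by $\mc{W}$ and $\mc{A}$.
\end{defn}

\begin{defn}[Precompact]
The trajectory through $x$ is \emph{forward precompact} if $\{f^k(x)\mid k\ge0\}$ has compact closure in $\mc{X}$. In the two-sided setting, it is \emph{backward precompact} if the same holds for $f^{-1}$.
\end{defn}

\begin{defn}[Closed basins]
For nonempty $L\subseteq\mc{Z}$, let
\begin{equation}
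\begin{split}
    D^+(L)&=\{z\in\mc{Z}\mid\omega(z)=L\},\\
    D^-(L)&=\{z\in\mc{Z}\mid\alpha(z)=L\}.
\end{split}
\end{equation}
The map $g$ has \emph{closed basins} if every $D^+(L)$ is closed. Thus, in the two-sided setting, $g^{-1}$ has closed basins if every $D^-(L)$ is closed.
\end{defn}

\begin{defn}[Immersion]
An \emph{immersion} of $f$ into $g$ is a map $F:\mc{X}\to\mc{Z}$ with $F\circ f=g\circ F$.
\end{defn}

We use four immediate consequences of these definitions.
\begin{enumerate}[leftmargin=*,label={(P\arabic*)}]
    \item \label{p1} The sets $\omega(x)$ and $\alpha(x)$ are closed and invariant, and do not change as $x$ moves along its orbit.
    \item \label{p2} A closed set that contains $O(x)$ contains $\Lambda(x)$.
    \item \label{p3} If the trajectory through $x$ is forward or backward precompact, then $x$ has a compact limit set.
    \item \label{p4} A continuous immersion $F$ maps invariant sets to invariant sets, and $F(\Lambda(x))\subseteq\Lambda(F(x))$.
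\end{enumerate}
Closedness and \ref{p2} are read off from (\ref{eq:omega}). The rest of \ref{p1} follows by shifting the indices $k_j$ and using the continuity of $f^k$ for $k\in\mb{T}$. Property \ref{p3} holds because a decreasing sequence of nonempty compact sets has a nonempty compact intersection. Property \ref{p4} follows from the continuity of $F$ and the identities $F\circ f^k=g^k\circ F$, $k\in\mb{T}$.

\section{Main theorems}

\begin{thm}[Two-sided setting] \label{thm:two}
Let $f$ be a homeomorphism of a path-connected metric space $\mc{X}$. Assume that
\begin{enumerate}[leftmargin=*,label={(T\arabic*)}]
    \item \label{t1} $F$ is a continuous immersion of $f$ into a homeomorphism $g$, and both $g$ and $g^{-1}$ have closed basins;
    \item \label{t2} every trajectory of $f$ is precompact in at least one time direction;
    \item \label{t3} $\mc{W}\cup\mc{A}$ is countable.
\end{enumerate}
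Then $\mc{W}\cup\mc{A}$ is nonempty, and all of its members have the same image under $F$.
\end{thm}

\begin{rem} \label{rem:t4}
From \ref{t1}--\ref{t3}, \cite{ristich2026} conclude that one of the images contains all the others. They obtain equality under a further condition (T4): each $\omega$-limit set is the $\omega$-limit set of a forward precompact trajectory, and each $\alpha$-limit set is the $\alpha$-limit set of a backward precompact one. Theorem~\ref{thm:two} implies both assertions.\footnote{As in \citet[Definition~4]{liu2025}, we count only nonempty limit sets. Both assertions still follow if $\emptyset$ is counted, since its image lies in every set and (T4) rules it out.} Example~\ref{ex:t4} satisfies \ref{t2} and \ref{t3} but not (T4).
\end{rem}

The second theorem of \cite{ristich2026} does not require invertibility.

\begin{thm}[One-sided setting] \label{thm:one}
Let $f$ be a continuous self-map of a path-connected metric space $\mc{X}$. Assume that
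\begin{enumerate}[leftmargin=*,label={(T\arabic*{$^\prime$})}]
    \item \label{t1p} $F$ is a continuous immersion of $f$ into a continuous map $g$ with closed basins;
    \item \label{t2p} all trajectories of $f$ are forward precompact;
    \item \label{t3p} $\mc{W}$ is countable.
\end{enumerate}
Then $\mc{W}$ is nonempty, and all of its members have the same image under $F$.
\end{thm}

In either theorem, $F$ cannot be one-to-one if $f$ has two different limit sets. For linear targets this gives the following obstruction.

\begin{cor} \label{cor:linear}
Let $\mc{X}$ be path connected. Suppose that $f$ is a homeomorphism satisfying \ref{t2}, \ref{t3}, and $|\mc{W}\cup\mc{A}|\ge2$, or a continuous map satisfying \ref{t2p}, \ref{t3p}, and $|\mc{W}|\ge2$. Then $f$ has no continuous one-to-one immersion into a linear system $z_{k+1}=Az_k$ on $\mb{R}^n$.
\end{cor}

\subsection{Proof of Theorems \ref{thm:two} and \ref{thm:one}}

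We need one dynamical lemma and one topological lemma.

\begin{lem}[Minimality] \label{lem:minimal}
Let $g$ be as in \ref{t1} or \ref{t1p}, according to the setting, and let $z\in\mc{Z}$. If $N\subseteq\Lambda(z)$ is nonempty, closed, and invariant, then $N=\Lambda(z)$.
\end{lem}

\begin{pf}
Pick $w\in N$. If $\omega(z)\ne\emptyset$, then the closed set $D^+(\omega(z))$ contains $O(z)$ by \ref{p1}, so it contains $w$ by \ref{p2}. Hence $\omega(z)=\omega(w)\subseteq N$, again by \ref{p2}. In the same way, $\alpha(z)\subseteq N$. \hfill\qed
\end{pf}

\begin{lem}[Sierpi\'nski] \label{lem:constant}
A function $c$ on a path-connected space that has countably many values and closed fibers is constant.
\end{lem}

\begin{pf}
After composing with a path, we may assume that the space is $[0,1]$. Call a compact interval \emph{mixed} if $c$ is not constant on it.

Given a fiber $C$, every mixed interval $J$ contains a mixed interval disjoint from $C$. Indeed, if $J$ meets $C$, pick $a\in J\setminus C$ and let $b$ be a point of $J\cap C$ nearest to $a$. The fiber through $a$ is closed and omits $b$, so it omits some $s$ strictly between $a$ and $b$. The interval with endpoints $a$ and $s$ is then mixed and disjoint from $C$.

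If $[0,1]$ were mixed, avoiding the fibers one after another would give nested compact intervals. A point common to all of them would lie in no fiber, which is absurd. \hfill\qed
\end{pf}

\begin{pf*}{Proof of Theorems \ref{thm:two} and \ref{thm:one}.}
Put $c(x)=\Lambda(F(x))$. By hypothesis and \ref{p3}, every point of $\mc{X}$ has a compact limit set. Let $S$ be any limit set of $x$, and let $K$ be a compact limit set of some point of $S$. Then $K\subseteq S$ by \ref{p1} and \ref{p2}, so \ref{p4} gives
\[
    F(K)\subseteq F(S)\subseteq c(x).
\]
Since $F(K)$ is nonempty, compact, and invariant, Lemma~\ref{lem:minimal} forces
\begin{equation} \label{eq:key}
    F(S)=c(x).
\end{equation}
The values of $c$ are therefore exactly the countably many nonempty sets $F(S)$, $S\in\mc{W}\cup\mc{A}$.

Let $L$ be one of these values. By Lemma~\ref{lem:minimal}, each of $\omega(F(x))$ and $\alpha(F(x))$ is either empty or equal to $c(x)$. Hence
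\[
    \{x\mid c(x)=L\}=F^{-1}\bigl(D^+(L)\cup D^-(L)\bigr),
\]
which is closed. By Lemma~\ref{lem:constant}, $c$ is constant. \hfill\qed
\end{pf*}

\begin{rem}
Properties \ref{p1}--\ref{p4} also hold for continuous semiflows and flows, so the proof applies unchanged in continuous time. In particular, it proves Theorem~1 of \cite{liu2025}.
\end{rem}

\subsection{Proof of Corollary \ref{cor:linear}}

The corollary needs the known fact that linear systems have closed basins \citep{liu2025,ristich2026}. We include a proof, which follows those papers in using a uniform bound on a subspace of bounded trajectories.

\begin{lem} \label{lem:linear}
Every linear map $A$ of $\mb{R}^n$ has closed basins.
\end{lem}

\begin{pf}
Let $B$ be the subspace of points with bounded forward trajectory. We first show that $\omega(z)\ne\emptyset$ implies $z\in B$. Choose $k_j\to\infty$ with $A^{k_j}z$ bounded. For each $i\ge0$, the sequence $A^{k_j}A^iz=A^iA^{k_j}z$ is bounded. So the operators $A^{k_j}$ are uniformly bounded on the invariant subspace $U$ spanned by the vectors $A^iz$. The $k$-th power of a Jordan block has entries $\lambda^k$ and, if its size exceeds one, $k\lambda^{k-1}$. Hence each Jordan block of $A|_U$ either has $|\lambda|<1$, or has $|\lambda|=1$ and size one. The powers of $A|_U$ are therefore bounded, and $z\in B$.

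Expanding in a basis of $B$ gives $M$ with $\|A^kz\|\le M\|z\|$ for all $z\in B$ and $k\ge0$. So, for each $p\in\mb{R}^n$, the function
\[
    \varphi_p(z)=\dist(p,\omega(z))=\liminf_{k\to\infty}\|A^kz-p\|
\]
is $M$-Lipschitz on $B$. A nonempty closed set is determined by its distance function. For a nonempty $\omega$-limit set $L$, the basin $D^+(L)$ is thus the intersection over $p$ of the closed sets $\{z\in B\mid\varphi_p(z)=\dist(p,L)\}$. For any other nonempty $L$, it is empty. \hfill\qed
\end{pf}

\begin{pf*}{Proof of Corollary \ref{cor:linear}.}
Let $F$ be a continuous immersion of $f$ into $A$. In the one-sided case, Lemma~\ref{lem:linear} gives \ref{t1p}. In the two-sided case, $AF(\mc{X})=F(f(\mc{X}))=F(\mc{X})$, so $A$ restricts to an invertible map of the span of $F(\mc{X})$. Lemma~\ref{lem:linear}, applied to this restriction and its inverse, gives \ref{t1}. In both cases, two different limit sets have the same image, so $F$ is not one-to-one. \hfill\qed
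\end{pf*}

\section{Examples}

\begin{exmp}
Let $f(x)=x^2$ on $[0,1]$. For $0<x<1$ we have $\omega(x)=\{0\}$ and $\alpha(x)=\{1\}$. Identity (\ref{eq:key}) at any one such point already shows that $F(0)=F(1)$ for every $F$ satisfying \ref{t1}. This map also shows why Lemma~\ref{lem:minimal} needs closed basins: the basin $[0,1)$ of $\{0\}$ is not closed, and $\{0\}$ is a proper closed invariant subset of $\Lambda(x)=\{0,1\}$.
\end{exmp}

\begin{exmp} \label{ex:t4}
We construct a system for which dropping (T4) matters. Give $[0,1]^{\mb{Z}}$ the product topology, which is separable and metrizable, and consider the homeomorphism
\begin{equation}
    f(x)(n)=x(n+1)^2, \qquad n\in\mb{Z}.
\end{equation}
Let $u$, $v$, and $y$ be the indicator sequences of $\{n\ge0\}$, $\{n<0\}$, and $\bigcup_{j\ge0}\{4^j\le n<2\cdot4^j\}$. Let
\begin{equation}
    \mc{X}=\{tx\mid t\in[0,1],\ x\in O(u)\cup O(v)\cup O(y)\}.
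\end{equation}
Since $f(tx)=t^2f(x)$, the map $f$ restricts to a homeomorphism of $\mc{X}$. Every point of $\mc{X}$ is joined to the zero sequence $\mathbf{0}$ by a segment, so $\mc{X}$ is path connected. The constant sequence $\mathbf{1}$ is not in $\mc{X}$.

In backward time, multiples of points of $O(u)\cup O(y)$ tend to $\mathbf{0}$, and nonzero multiples of points of $O(v)$ tend to $\mathbf{1}$. In forward time, $tx$ tends to $\mathbf{0}$ if $t<1$ or $x\in O(v)$, and points of $O(u)$ tend to $\mathbf{1}$. Finally, the lengths of the successive runs of zeros and ones in $y$ tend to infinity. The points of $O(y)$ therefore have, in $\mc{X}$, the $\omega$-limit set
\begin{equation}
    \Omega=\{\mathbf{0}\}\cup O(u)\cup O(v).
\end{equation}
Thus every trajectory tends to $\mathbf{0}$ in at least one time direction, and $\mc{W}\cup\mc{A}=\{\{\mathbf{0}\},\Omega\}$. This verifies \ref{t2} and \ref{t3}. Since $f^k(u)\to\mathbf{1}$, the set $\Omega$ is not compact, so (T4) fails.

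Here every map $F$ satisfies $F(\{\mathbf{0}\})\subseteq F(\Omega)$, so the existence of a largest image places no restriction on $F$. Theorem~\ref{thm:two} shows that every $F$ satisfying \ref{t1} is constant on the infinite set $\Omega$.
\end{exmp}

\section{Conclusion}

Closed basins make every nonempty set $\omega(z)\cup\alpha(z)$ minimal. When each trajectory of the original system is precompact in some available time direction, this fact identifies the image of every limit set and partitions the state space into closed sets indexed by those images. If the state space is path connected and there are countably many limit sets, the partition has a single piece. This proves both theorems of \cite{ristich2026} and shows that their condition (T4) is not needed.

\end{document}
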